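# Adapting to Arbitrary Context Sequences in Linear Partial Monitoring with an Optimistic Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual linear partial monitoring, the information needed in one context may be available only in another. Existing methods plan for this when contexts are i.i.d., and Kirschner, Lattimore and Krause (2020) left open how to adapt to an arbitrary sequence. We settle this question up to factors polynomial in the dimension $d$ and in $\log n$, where $n$ is the horizon. Our benchmark is the minimax regret of a learner that is told the whole sequence in advance. We characterize it by an optimization problem with one exploration policy per round, and we derive an index algorithm from the Lagrangian. Given only an upper bound on the benchmark, the algorithm attains that bound online. When no bound is given, we determine *all* achievable trade-offs between easy and hard sequences. In particular, the optimal competitive ratio is $\widetilde\Theta(n^{1/6})$ in partial monitoring and $\widetilde\Theta(n^{1/12})$ in linear bandits. Moreover, regret $\sqrt n$ on all sequences that allow it forces regret $n^{5/6-o(1)}$ on some sequences that allow $n^{2/3}$, and this is tight.

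## 1 Introduction

In contextual linear partial monitoring [1, 2, 3], each round presents a set of actions. An action has a reward and a noisy observation, both linear in an unknown parameter, and the learner sees only the observation. The model includes linear and dueling bandits, side observations, and paid queries. For a fixed finite action set, the minimax regret is of order $0$, $\sqrt n$, $n^{2/3}$ or $n$. Information-directed sampling (IDS) [4] attains the right rate without being told which one applies [2].

Changing contexts raise a planning problem. An action may be useless now and yet be the last chance to learn something that matters later. Kirschner et al. [2] gave two algorithms for this setting. *Conditional IDS* accepts any sequence, but its guarantees require each context to be observable on its own. *Contextual IDS* explores in one context for the benefit of another, but it requires i.i.d. contexts with a known distribution. They left open the case in which "the learner tries to adapt her behaviour towards an arbitrary sequence" [2, Sect. 2.5]. Hao et al. [5] later proved that conditional IDS can be myopic, and their remedy also uses the distribution.

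Linear bandits show a similar divide. For arbitrary sequences, the worst-case rates are well studied [6, 7]. Methods that deliberately play informative suboptimal actions assume fixed or i.i.d. action sets [8, 9, 10].

Our starting point is SOLID, the algorithm of Tirinzoni et al. [10] for asymptotically optimal linear bandits with i.i.d. contexts. They rewrite the lower bound so that each context supplies only as many samples as it has occurrences. They then follow an optimistic Lagrangian of this problem, in which the multiplier is a price for information. At a given price the contexts can be treated separately, so this idea does not need a context distribution. We show that one price can replace all knowledge of the future, and we determine the cost of having to choose that price online.

**Contributions.** Let $R_n^\star(\mathbf x)$ be the minimax regret when the context sequence $\mathbf x$ is known in advance.

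- We characterize $R_n^\star(\mathbf x)$ for every sequence, up to a factor $O(d^{5/2}\log^2 n)$ and an additive $2/n$. No observability condition is needed.
- We introduce OPAL, an online index algorithm. With a constant multiplier $\lambda\ge1$, its regret is $\widetilde O(\lambda+R_n^\star(\mathbf x)^2/\lambda)$ on every sequence. This determines the online minimax regret of every class of sequences.
- We give a necessary and sufficient condition on a function $f$ for one online policy to have regret $n^{f(\alpha)+o(1)}$ whenever $R^\star_n(\mathbf x)\le n^\alpha$, for all $\alpha$. We do so for both partial monitoring and linear bandits. OPAL with an increasing multiplier attains every such $f$.

App. A discusses further related work and the origin of the tools we use.

## 2 Preliminaries

The horizon $n\ge36$ is known. An action is a pair $a=(\phi_a,M_a)$ with $\phi_a\in\mathbb R^d$ and $M_a\in\mathbb R^{m\times d}$. A context is a nonempty compact set of actions, and $\mathbf x=(\mathcal A_1,\dots,\mathcal A_n)$ is an arbitrary sequence of contexts. In round $t$ the learner sees $\mathcal A_t$, chooses $A_t\in\mathcal A_t$, earns $\langle\phi_{A_t},\theta\rangle$, and observes $Y_t=M_{A_t}\theta+\xi_t$. The noise vectors $\xi_t$ are independent standard Gaussians. *Linear bandits* are the case $M_a=\phi_a^\top$.

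**Assumption 1.** We have $\|\theta\|\le1$, and all actions satisfy $\|\phi_a\|\le1$ and $\|M_a\|\le1$. Norms are Euclidean for vectors and operator norms for matrices.

For any $\theta\in\mathbb R^d$, let $\mu_t^\star(\theta)=\max_{a\in\mathcal A_t}\langle\phi_a,\theta\rangle$ and $\Delta_t(a;\theta)=\mu_t^\star(\theta)-\langle\phi_a,\theta\rangle$. Define
$$R_n^\pi(\mathbf x)=\sup_{\|\theta\|\le1}\mathbb E^\pi_\theta\sum_{t=1}^n\Delta_t(A_t;\theta),\qquad R_n^\star(\mathbf x)=\inf_\pi R_n^\pi(\mathbf x).$$
The infimum is over *informed* policies, which may depend on all of $\mathbf x$. An *online* policy sees only $\mathcal A_1,\dots,\mathcal A_t$ and its own history in round $t$. Both kinds may randomize.

Throughout, we set
$$\gamma=(d+4)\log(1+n)\ge18,\qquad\kappa=40\gamma\sqrt d .$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $d$ and $\log n$.

**Regularized least-squares estimator.** Let $V_t=\gamma I+\sum_{s\le t}M_{A_s}^\top M_{A_s}$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}M_{A_s}^\top Y_s$. We use the following result, applied to the rows of the observations one at a time.

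**Proposition 1** ([6, Thm. 2]). *With probability at least $1-\delta$, for all $t$,*
$$\|\hat\theta_t-\theta\|_{V_t}\le\sqrt\gamma+\sqrt{\log(\det V_t/\det V_0)+2\log(1/\delta)}.$$

The log-determinant ratio is at most $d\log(1+n)$. Hence the event
$$\mathcal E=\{\forall t\le n:\ \|\hat\theta_t-\theta\|_{V_t}\le2\sqrt\gamma\}$$
fails with probability at most $(1+n)^{-2}$. Its failure adds at most $2/n$ to the expected regret.

## 3 Lower Bound

The *stake* of a perturbation $h$ in round $t$ is
$$G_t(h;\theta)=\mu_t^\star(\theta+h)+\mu_t^\star(\theta-h)-2\mu_t^\star(\theta).$$
It is nonnegative, even and convex in $h$. Every action satisfies
$$\Delta_t(a;\theta+h)+\Delta_t(a;\theta-h)=2\Delta_t(a;\theta)+G_t(h;\theta).\tag{1}$$

A learner must either detect $h$ or lose a fraction of its stake. The cost of detecting it before round $\tau$ is
$$u_\tau(h;\theta)=\inf_{\omega}\ \sum_{t<\tau}\mathbb E_{a\sim\omega_t}\Delta_t(a;\theta)\quad\text{s.t.}\quad\sum_{t<\tau}\mathbb E_{a\sim\omega_t}\|M_ah\|^2\ge1.\tag{P$_\tau$}$$
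Here each $\omega_t$ is a distribution on $\mathcal A_t$, and $u_\tau=\infty$ if the problem is infeasible. As in problem (P$_z$) of [10], the variables are exploration policies, so no context is sampled more often than it occurs. We add the deadline $\tau$ because the order of the contexts now matters. Let
$$U^\star(\mathbf x)=\sup_{\|\theta\|,\|h\|\le1/2}\ \max_{\tau\le n}\ \min\Big\{u_\tau(h;\theta),\ \sum_{t\le\tau}G_t(h;\theta)\Big\}.$$

**Lemma 1.** *For every sequence, $U^\star(\mathbf x)\le22\,R_n^\star(\mathbf x)$.*

The proof is in App. B. For a multiplier $\lambda$, the Lagrangian of (P$_\tau$) is minimized round by round, by playing
$$\arg\max_{a\in\mathcal A_t}\ \langle\phi_a,\theta\rangle+\lambda\|M_ah\|^2.\tag{2}$$
Future contexts affect this choice only through $h$ and $\lambda$.

## 4 Optimistic Adaptive Lagrangian Algorithm

OPAL (OPtimistic Adaptive Lagrangian) maximizes (2) over the plausible parameters $\theta$ and over the perturbations $h$ not yet detected. Its information term is
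$$I_t(a)=\max_{\|h\|_{V_{t-1}}\le1}\|M_ah\|^2=\|M_aV_{t-1}^{-1/2}\|^2 .$$

> **Algorithm 1: OPAL.** For $t=1,\dots,n$:
> 1. Receive $\mathcal A_t$ and set the multiplier $\lambda_t>0$, either to a constant or by (3).
> 2. Play $A_t\in\arg\max_{a\in\mathcal A_t}\ \langle\phi_a,\hat\theta_{t-1}\rangle+2\sqrt\gamma\,\|\phi_a\|_{V_{t-1}^{-1}}+\lambda_tI_t(a)$.
> 3. Observe $Y_t$ and update $V_t$ and $\hat\theta_t$.

**Measuring the difficulty so far.** The adaptive multiplier uses a second matrix, which records the information that has been on offer. Let $Q_0=\gamma I$ and
$$b_t\in\arg\max_{a\in\mathcal A_t}\|M_aQ_{t-1}^{-1/2}\|,\qquad Q_t=Q_{t-1}+M_{b_t}^\top M_{b_t},$$
$$\delta_t=\max_{a,a'\in\mathcal A_t}\|\phi_a-\phi_{a'}\|_{Q_{t-1}^{-1}},\qquad D_t=\sum_{s\le t}\delta_s .$$
These quantities depend only on $\mathcal A_1,\dots,\mathcal A_t$. We show in App. C that $D_t/\kappa^2\le R_n^\star(\mathbf x)$, however the sequence continues.

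**The multiplier.** Let $p$ be the worst-case regret exponent: $p=1$ for partial monitoring and $p=1/2$ for linear bandits. A *rate function* is a nondecreasing $f:[0,p]\to[0,p]$ with $f(\alpha)\ge\alpha$. Given $f$, OPAL sets
$$\hat L_t=n^{\alpha_t}=\min\big\{n^p,\max\{1,D_t/\kappa^2\}\big\},\qquad\lambda_t=n^{f(\alpha_t)}.\tag{3}$$
SOLID learns its multiplier by subgradient steps, which relies on future contexts resembling past ones. Rule (3) instead sets the price to the regret that $f$ is already known to allow. For finite action sets, each round takes time polynomial in $|\mathcal A_t|$, $m$ and $d$.

## 5 Regret Analysis

We begin with a constant multiplier.

**Theorem 1.** *For every $\lambda>0$ and every sequence, OPAL with $\lambda_t\equiv\lambda$ satisfies*
$$R_n^\pi(\mathbf x)\le6\gamma\max\Big\{\lambda,\ \frac{\kappa^2U^\star(\mathbf x)^2}{\lambda}\Big\}+\frac2n .$$

**Corollary 1.** *Every sequence satisfies*
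$$\tfrac1{22}U^\star(\mathbf x)\le R_n^\star(\mathbf x)\le6\gamma\kappa\,U^\star(\mathbf x)+2/n .$$
*Every set $\mathcal S$ of sequences satisfies*
$$\sup_{\mathbf x\in\mathcal S}R_n^\star(\mathbf x)\le\inf_{\pi\text{ online}}\ \sup_{\mathbf x\in\mathcal S}R_n^\pi(\mathbf x)\le132\,\gamma\kappa\sup_{\mathbf x\in\mathcal S}R_n^\star(\mathbf x)+\frac2n .$$

Both claims follow from Lem. 1 and Thm. 1. For the first, let $\lambda\downarrow\kappa U^\star(\mathbf x)$. For the second, let $\lambda\downarrow22\kappa\sup_{\mathcal S}R_n^\star$.

Thus, at the level of rates, knowing one number is as good as knowing the whole sequence. This holds even when some contexts give no feedback and the informative ones never return. A polynomial factor in $d$ is unavoidable (App. D.3).

**Adaptation.** Now suppose that nothing is known about the sequence. A rate function $f$ is *achievable* if there are online policies $(\pi_n)$ such that, for every $\alpha\in[0,p]$,
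$$\sup\{R_n^{\pi_n}(\mathbf x):\ R_n^\star(\mathbf x)\le n^\alpha\}\le n^{f(\alpha)+o(1)} .$$
The two settings differ only through the following quantities.

| Setting | $p$ | $q(\alpha)$ |
|---|---|---|
| Partial monitoring | $1$ | $\alpha+1/2$ |
| Linear bandits | $1/2$ | $2\alpha$ |

**Theorem 2 (Achievable rates).** *Fix $d\ge2$ and either setting. A rate function $f$ is achievable if and only if, for all $0\le\alpha\le\beta\le p$,*
$$f(\beta)\ \ge\ \min\Big\{p,\ \ 2\beta-f(\alpha),\ \ \beta+\frac{q(\alpha)-f(\alpha)}2\Big\}.\tag{4}$$
*If (4) holds, OPAL with multipliers (3) satisfies $R_n^\pi(\mathbf x)\le2\kappa^6n^{f(\beta)}$ for every $\beta\in[0,p]$ and every sequence with $R_n^\star(\mathbf x)\le n^\beta$.*

To read (4), consider a sequence that first looks to have difficulty $n^\alpha$ and turns out to have difficulty $n^\beta$. **1)** The regret is at most of order $n^p$ in any case. **2)** The learner could spend only $n^{f(\alpha)}$ on early information, where an informed learner could spend $n^\beta$. Its later regret grows by the ratio of the two. **3)** A prefix of difficulty $n^\alpha$ can offer useful information of total cost at most about $n^{q(\alpha)}$, which limits how much the learner can have missed.

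**Corollary 2 (Competitive ratio).** *For $d\ge2$,*
$$\inf_{\pi\text{ online}}\ \sup_{\mathbf x}\ \frac{R_n^\pi(\mathbf x)}{\max\{1,R_n^\star(\mathbf x)\}}=\begin{cases}\widetilde\Theta(n^{1/6})&\text{in partial monitoring,}\\ \widetilde\Theta(n^{1/12})&\text{in linear bandits.}\end{cases}$$

In a fixed finite game, IDS attains the rates $\sqrt n$ and $n^{2/3}$ simultaneously. No algorithm does so for arbitrary sequences. If $f(1/2)=1/2$ in partial monitoring, then (4) gives
$$f(2/3)\ge5/6\qquad\text{and}\qquad f(3/4)=1 .$$
Thm. 1 with $\lambda=\sqrt n$ matches both values.

The upper bounds are proved pathwise on $\mathcal E$. They therefore also hold with high probability for adaptively chosen contexts, with the benchmark evaluated at the realized sequence. The lower bounds use only two fixed sequences for each horizon.

## 6 Conclusion

We determined how far an online learner can adapt to an arbitrary context sequence in linear partial monitoring and in linear bandits. One index algorithm attains every achievable trade-off. The exponents of $n$ are exact, but we have not determined the optimal dependence on $d$. The analysis also rescales the parameter towards the origin, so parameter sets such as the simplex would need another argument.

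# Appendix

## A Comparison to Related Work

| | Conditional IDS [2] | Contextual IDS [2] | SOLID [10] | OPAL |
|---|---|---|---|---|
| *Feedback* | partial | partial | bandit | partial |
| *Contexts* | arbitrary | i.i.d., known law | i.i.d., finitely many | arbitrary |
| *Observability* | in each context | under the law | automatic | not required |
| *Guarantee* | $\sqrt n$ or $n^{2/3}$ | $\sqrt n$ or $n^{2/3}$ | asymptotic optimality, $\sqrt n$ | relative to $R_n^\star(\mathbf x)$ |

- *Benchmark.* Wen et al. [11] study information sharing across arbitrary contexts under graph feedback, in the worst case over sequences. Balagopalan et al. [12] study efficient contextual partial monitoring with general function classes. Comparing with a learner that knows the sequence is classical in online classification [13]. To our knowledge, neither this comparison nor its optimal trade-offs had been determined in our two settings.
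- *Lower bound.* Problem (P$_\tau$) descends from Graves and Lai [14] through [10]. Finite-time programs also appear in [15]. Reducing to a hardest one-dimensional perturbation is a standard idea in estimation [16].
- *Algorithm.* Optimistic saddle-point methods are due to [17, 10] and are related to IDS in [18]. A fixed weight on information appears in [19, 20], where it is analyzed through a one-round trade-off. Our analysis compares the information collected over many rounds with that of every informed exploration policy, in the manner of online primal-dual proofs [21].
- *Tools.* Rate functions follow [22]. The potential and determinant-doubling arguments are from [6].

## B Lower Bound

**Lemma 2.** *Fix a sequence, a policy $\pi$, a round $\tau$, and $\theta,h$ with $\|\theta\pm h\|\le1$. If $\sum_{t<\tau}\mathbb E_\theta\|M_{A_t}h\|^2\le1$, then*
$$R_n^\pi(\mathbf x)\ge\frac1{22}\sum_{t\le\tau}G_t(h;\theta).$$

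*Proof.* Let $G=\sum_{t\le\tau}G_t(h;\theta)$ and $Z_\pm=\sum_{t\le\tau}\Delta_t(A_t;\theta\pm h)$. By (1), $Z_++Z_-\ge G$. After possibly replacing $h$ by $-h$, the event $F=\{Z_+\ge G/2\}$ has $\mathbb P_\theta(F)\ge1/2$.

This event is determined by $(A_1,Y_1,\dots,Y_{\tau-1},A_\tau)$. By the chain rule, the KL divergence from the law of this history under $\theta$ to its law under $\theta+h$ is at most $1/2$. Data processing gives
$$\frac12\ge\mathbb P_\theta(F)\log\frac1{\mathbb P_{\theta+h}(F)}-\log2 .$$
Hence $\mathbb P_{\theta+h}(F)\ge1/(4e)$, and the regret at $\theta+h$ is at least $G/(8e)\ge G/22$. ∎

*Proof of Lem. 1.* Fix an informed policy and $\theta,h,\tau$ as in the definition of $U^\star$. Let $\omega_t$ be the law of $A_t$ under $\theta$. If $\omega$ is feasible for (P$_\tau$), the regret at $\theta$ is at least $u_\tau(h;\theta)$. Otherwise Lem. 2 applies. ∎

## C Regret Proof

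### C.1 Outline

We work on $\mathcal E$ throughout and write $U^\star=U^\star(\mathbf x)$. We use Lem. 6 and Lem. 7, which are proved in App. E.

**Step 1** (App. C.2). We bound the regret and the information passed up in one round by the largest undetected stake.

**Step 2** (App. C.3). We show that a large total stake contradicts the definition of $U^\star$. This proves Thm. 1.

**Step 3** (App. C.4). We bound the information missed while the adaptive multiplier is still too small. This proves the upper bound in Thm. 2.

### C.2 One Round

Let
$$g_t=\max\{G_t(h;\theta):\ \|h\|_{V_{t-1}}\le8\sqrt\gamma\}.$$
Let $\tilde\theta_t$ maximize $\langle\phi_{A_t},\theta'\rangle$ subject to $\|\theta'-\hat\theta_{t-1}\|_{V_{t-1}}\le2\sqrt\gamma$, and put $h_t=\tilde\theta_t-\theta$. On $\mathcal E$ we have $\|h_t\|_{V_{t-1}}\le4\sqrt\gamma$, and so $\|\tilde\theta_t\|\le5$.

The index of any action $a$ is at least $\langle\phi_a,\tilde\theta_t\rangle+\lambda_tI_t(a)$, with equality at $A_t$. Therefore
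$$\lambda_t\big(I_t(a)-I_t(A_t)\big)\le\langle\phi_{A_t}-\phi_a,\tilde\theta_t\rangle\qquad\text{for all }a\in\mathcal A_t.\tag{5}$$

**Lemma 3.** *For all $t$ and all $a\in\mathcal A_t$,*
$$\Delta_t(A_t;\theta)\le2\lambda_tI_t(A_t)+g_t,\qquad I_t(a)\le I_t(A_t)+\frac{2\Delta_t(a;\theta)+g_t}{\lambda_t}.$$

*Proof.* Let $a^\star$ be optimal for $\theta$. Since $\theta=2\tilde\theta_t-(\theta+2h_t)$,
$$\Delta_t(A_t;\theta)=2\langle\phi_{a^\star}-\phi_{A_t},\tilde\theta_t\rangle+\langle\phi_{A_t}-\phi_{a^\star},\theta+2h_t\rangle .$$
The first term is at most $2\lambda_tI_t(A_t)$ by (5). The second is at most $\Delta_t(a^\star;\theta+2h_t)$, which by (1) is at most $G_t(2h_t;\theta)\le g_t$.

For the other claim, the right side of (5) is at most $\Delta_t(a;\theta+h_t)$. By (1), this is at most $2\Delta_t(a;\theta)+g_t$. ∎

### C.3 Bounding the Sum of Stakes

**Lemma 4.** *Let the multipliers be nondecreasing. Suppose that $T_0\in\{0,\dots,n\}$, $\lambda>0$ and $K\ge0$ satisfy:*

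*(i) $\lambda_t\ge\lambda$ for all $t>T_0$;*

*(ii) $\sum_{t\le T}\max_{a\in\mathcal A_t}\|M_ah\|^2\le K\|h\|_{V_T}^2$ for all $T\le T_0$ and all $h$.*

*Then, for every $z\ge\max\{\kappa,\ \kappa\sqrt K,\ \kappa^2U^\star/\lambda\}$,*
$$\sum_{t\le n}\Delta_t(A_t;\theta)\le4\gamma\lambda_n+2\gamma zU^\star .$$

*Proof.* By Lem. 6, $\sum_tI_t(A_t)\le2\gamma$. By Lem. 3, it therefore suffices to show that $\sum_{t\le n}g_t\le2\gamma zU^\star$.

Suppose not, and let $T$ be the first round with $\sum_{t\le T}g_t>2\gamma zU^\star$. Lem. 7 with $\varrho=8\sqrt\gamma$ gives $\tau\le T$ and $h$ such that
$$\|h\|^2_{V_{\tau-1}}\le256\,d\gamma,\qquad\sum_{t\le\tau}G_t(h;\theta)>zU^\star .$$
Since $V_{\tau-1}\succeq\gamma I$ and $z\ge\kappa$, both $\theta/z$ and $h/z$ have norm at most $1/2$. Gaps and stakes are positively homogeneous, so $\sum_{t\le\tau}G_t(h/z;\theta/z)>U^\star$. The definition of $U^\star$ then forces $u_\tau(h/z;\theta/z)\le U^\star$. Rescaling gives
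$$\inf\Big\{\sum_{t<\tau}\mathbb E_{\omega_t}\Delta_t(a;\theta):\ \sum_{t<\tau}\mathbb E_{\omega_t}\|M_ah\|^2\ge z^2\Big\}\le zU^\star.\tag{6}$$

Take any $\omega$ that is feasible in (6). For the rounds $t\le\min\{T_0,\tau-1\}$, use (ii). For the other rounds, use $\|M_ah\|^2\le I_t(a)\|h\|^2_{V_{\tau-1}}$ together with Lem. 3 and (i). We obtain
$$z^2\le256\,d\gamma\Big(K+2\gamma+\frac1\lambda\sum_{t<\tau}\big(2\,\mathbb E_{\omega_t}\Delta_t(a;\theta)+g_t\big)\Big).$$
By the choice of $T$, we have $\sum_{t<\tau}g_t\le2\gamma zU^\star$. Taking the infimum over $\omega$ and using $\kappa^2=1600\,d\gamma^2$ and $\gamma\ge18$,
$$z^2\le256\,d\gamma\Big(K+2\gamma+\frac{4\gamma zU^\star}{\lambda}\Big)\le\kappa^2\Big(0.01K+0.32+0.64\frac{zU^\star}\lambda\Big)\le0.97z^2 .$$
This is a contradiction. ∎

*Proof of Thm. 1.* Apply Lem. 4 with $T_0=K=0$ and $z=\max\{\kappa,\kappa^2U^\star/\lambda\}$. Then $zU^\star\le\max\{\lambda,(\kappa U^\star)^2/\lambda\}$. Add $2/n$ for the failure of $\mathcal E$. ∎

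### C.4 The Adaptive Multiplier

The choice of $b_t$ and Lem. 6 give, for all $T$ and $h$,
$$\sum_{t\le T}\max_{a\in\mathcal A_t}\|M_ah\|^2\le\sum_{t\le T}\|M_{b_t}Q_{t-1}^{-1/2}\|^2\,\|h\|_{Q_{t-1}}^2\le2\gamma\|h\|_{Q_T}^2.\tag{7}$$

**Lemma 5.** *For every sequence, $D_n\le\kappa^2R_n^\star(\mathbf x)$.*

*Proof.* We have $G_t(v;0)=\max_{a,a'}\langle\phi_a-\phi_{a'},v\rangle$, whose maximum over $\|v\|_{Q_{t-1}}\le\varrho$ is $\varrho\delta_t$. Apply Lem. 7 to $(Q_t)$ with $\theta=0$, $T=n$ and $\varrho=1/(3\sqrt{d\gamma})$. It gives $\tau$ and $h$ with
$$\|h\|^2_{Q_{\tau-1}}\le\frac4{9\gamma},\qquad\sum_{t\le\tau}G_t(h;0)\ge\frac{\varrho D_n}{2\gamma}.$$
In particular $\|h\|\le1/2$. By (7), no policy collects more than $8/9$ in the constraint of (P$_\tau$), so $u_\tau(h;0)=\infty$. Hence $D_n\le6\sqrt d\,\gamma^{3/2}U^\star$, and Lem. 1 completes the proof. ∎

*Proof of the upper bound in Thm. 2.*

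**Worst-case bound.** In partial monitoring the regret is at most $2n$. In linear bandits, the index of an optimal action is at least $\mu_t^\star(\theta)$. This gives $\Delta_t(A_t;\theta)\le4\sqrt{\gamma I_t(A_t)}+\lambda_tI_t(A_t)$. Since $\lambda_t\le\sqrt n$, Lem. 6 and the Cauchy–Schwarz inequality bound the sum by $8\gamma\sqrt n$. In both settings, every sequence satisfies
$$R_n^\pi(\mathbf x)\le\kappa n^p.\tag{8}$$
This settles the case $f(\beta)=p$.

**Splitting the rounds.** Assume that $f(\beta)<p$ and $R_n^\star(\mathbf x)\le L:=n^\beta$. Put $k=n^{f(\beta)-\beta}\ge1$. By Lem. 5, $\hat L_t=\max\{1,D_t/\kappa^2\}$ and $\alpha_t\le\beta$. The multipliers are therefore nondecreasing and at most $kL$.

Let $T_0$ be the last round with $\lambda_t<L/k$, or $0$ if there is none. For $t\le T_0$ we have $f(\beta)<2\beta-f(\alpha_t)$. Condition (4) at $(\alpha_t,\beta)$ must then hold through its third term, which says that
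$$1/\lambda_t\le k^2n^{-q(\alpha_t)}\qquad\text{for }t\le T_0.\tag{9}$$
Moreover, $\delta_t\le1$ and $\hat L_t\ge(1+D_t)/(2\kappa^2)$, so
$$\sum_{t\le n}\delta_t/\hat L_t\le2\kappa^2\log(1+D_n)\le\gamma\kappa^2.\tag{10}$$

**Information missed up to $T_0$.** In linear bandits, call round $t$ *narrow* if $\delta_t<1/(4\gamma\kappa^2\hat L_t)$, and *wide* otherwise. In partial monitoring, call every round wide. By (5), a wide round $t\le T_0$ satisfies
$$I_t(b_t)-I_t(A_t)\le\frac{5\|\phi_{A_t}-\phi_{b_t}\|}{\lambda_t}\le\kappa^3k^2\frac{\delta_t}{\hat L_t}.$$
The last step follows from (9) in each setting:

- In partial monitoring, $\|\phi_{A_t}-\phi_{b_t}\|\le\sqrt{\gamma+n}\,\delta_t\le\sqrt{\gamma n}\,\delta_t$ and $n^{q(\alpha_t)}=\hat L_t\sqrt n$.
- In linear bandits, the middle term is at most $10k^2/\hat L_t^2\le40\gamma\kappa^2k^2\delta_t/\hat L_t$.

Fix $T\le T_0$ and $h$. By (10) and Lem. 6,
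$$\sum_{t\le T\text{ wide}}\|M_{b_t}h\|^2\le(2\gamma+\gamma\kappa^5k^2)\|h\|^2_{V_T}.$$
Narrow rounds occur only under bandit feedback, where
$$\|M_{b_t}h\|^2\le2\|M_{A_t}h\|^2+2\delta_t^2\|h\|^2_{Q_T}.$$
By (10), the sum of $\delta_t^2$ over narrow rounds is at most $1/4$. Adding the regularizer and both kinds of round gives
$$\|h\|_{Q_T}^2\le(2+2\gamma+\gamma\kappa^5k^2)\|h\|_{V_T}^2+\tfrac12\|h\|^2_{Q_T}.$$
Thus $Q_T\preceq3\gamma\kappa^5k^2V_T$. By (7), condition (ii) of Lem. 4 holds with $K=\kappa^7k^2$.

**Final bound.** Apply Lem. 4 with $\lambda=L/k$ and $z=\kappa^5k$. This value of $z$ is admissible because $U^\star\le22L$. The expected regret is at most
$$4\gamma kL+44\gamma\kappa^5kL+2/n\le2\kappa^6n^{f(\beta)}.\qquad∎$$

## D Limits of Adaptation

### D.1 Two Sequences with a Common Prefix

**Proposition 2.** *Let $d\ge2$, $k\ge1$, $\Lambda\ge1$ and $0<L_0\le L_1$. Suppose that*
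$$kL_1\le n^p/6,\qquad k\Lambda\le L_1,\qquad k^2\Lambda\le\begin{cases}L_0\sqrt n&\text{in partial monitoring,}\\ L_0^2&\text{in linear bandits.}\end{cases}$$
*Then there are sequences $\mathbf x^0,\mathbf x^1$ in that setting, with $U^\star(\mathbf x^0)\le6L_0$ and $U^\star(\mathbf x^1)\le12L_1$, such that every online policy satisfies*
$$R_n^\pi(\mathbf x^0)\ge\Lambda/2\qquad\text{or}\qquad R_n^\pi(\mathbf x^1)\ge kL_1/176 .$$

*Proof.* Only two coordinates are used, so we identify $\theta$ and $h$ with their projections onto $\mathbb R^2$.

**Construction.** Set
$$(\chi,s,w)=\begin{cases}(0,\ \Lambda^{-1/2},\ 1)&\text{in partial monitoring,}\\(1,\ 1,\ \Lambda^{-1/2})&\text{in linear bandits.}\end{cases}$$
In both cases $s^2w^2\Lambda=1$. Let $r=kL_1/(nw)\le1$ and $\ell=\lceil k^2\Lambda\rceil$. Note that $\ell\le2k^2\Lambda\le2kL_1\le n/3$. The sequences have three stages.

1. For $\lceil n/4\rceil$ rounds, the only action is $(e_1,e_1^\top)$.
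2. For $\ell$ rounds, the actions are $(e_1,e_1^\top)$ and the *probe* $(\chi e_2,se_2^\top)$.
3. At least $n/3$ rounds remain. In $\mathbf x^0$ the only action is $(0,0)$. In $\mathbf x^1$ the reward features form the ellipse $\{r(wy_1,y_2):\|y\|\le1\}$, with $M_a=0$ in partial monitoring and $M_a=\phi_a^\top$ in linear bandits.

**The online policy.** Let $\theta=e_1/2$ and $h=we_2/2$. The probe has gap $1/2$. If $R_n^\pi(\mathbf x^0)<\Lambda/2$, the expected number of probes under $\theta$ is at most $\Lambda$. This number is the same on $\mathbf x^1$, because the policy is online.

On $\mathbf x^1$, the probes contribute at most $\Lambda s^2w^2/4=1/4$ to $\sum_t\mathbb E_\theta\|M_{A_t}h\|^2$. Stage 3 contributes nothing in partial monitoring, and at most $nr^2w^2/4=(kL_1)^2/(4n)\le1/4$ in linear bandits. The action $(e_1,e_1^\top)$ contributes nothing.

In stage 3, $\mu_t^\star(\theta')=r\sqrt{w^2\theta_1'^2+\theta_2'^2}$, so $G_t(h;\theta)=(\sqrt2-1)rw$. The total stake is at least $kL_1/8$. Lem. 2 gives $R_n^\pi(\mathbf x^1)\ge kL_1/176$.

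**Bounding $U^\star(\mathbf x^0)$.** Now let $\theta,h$ be arbitrary with norms at most $1/2$, and fix $\tau$. Stage 1 has no stake, so assume that $\tau$ is later. If $|h_1|\ge2/\sqrt n$, stage 1 detects $h$ at no cost and $u_\tau=0$. Assume therefore that $|h_1|<2/\sqrt n$.

Put $\eta=|h_2|$, $N=1/(s\eta)^2\in[4,\infty]$ and $c=|\theta_1-\chi\theta_2|$. The gap of the probe is at most $c$. Probing $N$ times in expectation, and otherwise playing optimally, shows that
$$u_\tau\le Nc\quad\text{whenever at least $N$ rounds of stage 2 precede }\tau.\tag{11}$$
In stage 2,
$$G_t(h;\theta)=(|h_1-\chi h_2|-c)_+\le2/\sqrt n+(\chi\eta-c)_+ .$$
In both settings $k^2\Lambda\le L_0\sqrt n$, so the first term sums to at most $4L_0$.

The second term vanishes unless the setting is linear bandits and $c<\eta$. In that case $N=\eta^{-2}$ and $\ell\le2L_0^2$. If (11) applies, then $u_\tau\le N\eta=\sqrt N\le\sqrt\ell\le2L_0$. Otherwise the second term, summed up to $\tau$, is at most
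$$\eta\min\{\ell,N+1\}\le\eta\sqrt{2\ell N}\le2L_0 .$$

So on either sequence, $u_\tau\le2L_0$ or the stake of stage 2 up to $\tau$ is at most $6L_0$. This proves $U^\star(\mathbf x^0)\le6L_0$.

**Bounding $U^\star(\mathbf x^1)$.** It remains to consider $\tau$ in stage 3. Let $\nu=\sqrt{w^2\theta_1^2+\theta_2^2}\ge w\|\theta\|$. The triangle inequality and the concavity of the square root give
$$G_t(h;\theta)\le2rw|h_1|+2r\big(\sqrt{\nu^2+\eta^2}-\nu\big).$$
The first term sums to at most $4kL_1/\sqrt n\le4L_1$, because $k^2\le kL_1\le n$. Let $S$ be the sum of the second term over stage 3.

- If $N>\ell$, then $\eta<1/(s\sqrt\ell)\le w/k$. Hence $S\le2nr\eta\le2L_1$.
- If $N\le\ell$, then (11) gives $u_\tau\le\sqrt2\|\theta\|w^2\Lambda/\eta^2$, which is zero when $\theta=0$. When $\theta\neq0$, we have $S\le nr\eta^2/(w\|\theta\|)$. Hence $u_\tau S\le\sqrt2\,k\Lambda L_1\le\sqrt2L_1^2$.

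In both cases $\min\{u_\tau,S\}\le2L_1$. Thus either $u_\tau\le2L_1$, or the total stake is at most $6L_0+4L_1+2L_1\le12L_1$. ∎

Finite action sets suffice for this construction. Replacing the unit disc by the vertices of an inscribed regular $n$-gon changes each total stake by at most $10/n$, which only affects the constants for large $n$.

### D.2 Necessity in Thm. 2 and Proof of Cor. 2

*Necessity of (4).* Suppose that (4) fails at some $\alpha\le\beta$. With $c=f(\beta)-\beta\ge0$, this means
$$\beta+c<p,\qquad c+f(\alpha)<\beta,\qquad2c+f(\alpha)<q(\alpha).$$
For a small enough $\epsilon>0$ and all large $n$, Prop. 2 therefore applies with
$$L_0=n^{\alpha-\epsilon},\qquad L_1=n^{\beta-\epsilon},\qquad\Lambda=n^{f(\alpha)+\epsilon},\qquad k=n^{c+2\epsilon}.$$
By Cor. 1, $R_n^\star(\mathbf x^0)\le n^\alpha$ and $R_n^\star(\mathbf x^1)\le n^\beta$ for large $n$. Every online policy has regret at least $n^{f(\alpha)+\epsilon}/2$ on the first sequence or at least $n^{f(\beta)+\epsilon}/176$ on the second. So $f$ is not achievable. ∎

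*Proof of Cor. 2.* For the upper bound, let $c=p/6$ and $f(\alpha)=\min\{p,\alpha+c\}$. A violation of (4) would require
$$\beta+c<p,\qquad\alpha+2c<\beta,\qquad3c<q(\alpha)-\alpha .$$
In partial monitoring, the last inequality reads $1/2<1/2$. In linear bandits, the three inequalities give $\alpha>3c$, then $\beta>5c$, and then $6c<p$. Both are impossible. Thm. 2 thus bounds the ratio by $2\kappa^6n^{p/6}$ when $R_n^\star(\mathbf x)\le n^p$. The remaining sequences are covered by (8).

For the lower bound, apply Prop. 2 with the following values.

- In partial monitoring, $k=n^{1/6}$ and $(L_0,\Lambda,L_1)=(1,k,k^2)$.
- In linear bandits, $k=(\sqrt n/6)^{1/6}$ and $(L_0,\Lambda,L_1)=(k^3,k^4,k^5)$.

In both cases $\Lambda=kL_0$. By Cor. 1, the ratio is $\Omega(k/(\gamma\kappa))$ on one of the two sequences. ∎

### D.3 Dependence on the Dimension

Let $n\ge d$ be even. In the first $n/2$ rounds, offer the actions $(0,e_j^\top)$ for $j\le d$. In the remaining rounds, offer $(\pm e_i,0)$ for one fixed $i$.

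An informed learner observes only coordinate $i$ and commits to its empirical sign. Its regret is at most $n|\theta_i|e^{-n\theta_i^2/4}\le\sqrt n$.

Under $\theta=0$, an online learner observes some coordinate $i$ at most $n/(2d)$ times in expectation. On the corresponding sequence, Lem. 2 with $h=\sqrt{d/n}\,e_i$ gives regret at least $\sqrt{dn}/22$. The factor in the second part of Cor. 1 must therefore be $\Omega(\sqrt d)$.

## E Auxiliary Results

Let $W_t=\gamma I+\sum_{s\le t}M_s^\top M_s$ for arbitrary matrices with $\|M_s\|\le1$. Both $(V_t)$ and $(Q_t)$ have this form. Since $W_n\preceq(\gamma+n)I$, we have $\log(\det W_n/\det W_0)\le\gamma$.

**Lemma 6.** $\sum_{t\le n}\|M_tW_{t-1}^{-1/2}\|^2\le2\gamma$.

*Proof.* The $t$-th term $y_t$ lies in $[0,1]$, and $\det W_t\ge(1+y_t)\det W_{t-1}$. Use $y_t\le2\log(1+y_t)$ and sum. ∎

The next lemma replaces a different worst perturbation in every round by a single perturbation.

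**Lemma 7.** *For any $\theta$, $\varrho>0$ and $1\le T\le n$, there are $\tau\le T$ and $h$ such that*
$$\|h\|^2_{W_{\tau-1}}\le4d\varrho^2,\qquad\sum_{t\le\tau}G_t(h;\theta)\ge\frac1{2\gamma}\sum_{t\le T}\ \max_{\|v\|_{W_{t-1}}\le\varrho}G_t(v;\theta).$$

*Proof.* Split $\{1,\dots,T\}$ into consecutive epochs. The epoch starting at $s$ consists of the rounds $t\ge s$ with $\det W_{t-1}\le2\det W_{s-1}$. There are at most $1+\gamma/\log2\le2\gamma$ epochs. Within an epoch, the eigenvalues of $W_{s-1}^{-1/2}W_{t-1}W_{s-1}^{-1/2}$ are at least $1$ and have product at most $2$. Hence $W_{s-1}\preceq W_{t-1}\preceq2W_{s-1}$.

Choose the epoch $\{s,\dots,\tau\}$ that contributes most to the sum of maxima, and write $W=W_{s-1}$. Let $h=\sqrt2\,\varrho\,W^{-1/2}\zeta$ with $\zeta$ uniform on $\{-1,1\}^d$. Every realization satisfies $\|h\|^2_{W_{\tau-1}}\le2\|h\|^2_W=4d\varrho^2$.

Fix $t$ in this epoch and $v$ with $\|v\|_{W_{t-1}}\le\varrho$, so that also $\|v\|_W\le\varrho$. Let $y$ be a subgradient of $G_t(\cdot\,;\theta)$ at $v$. Since this function is convex and even,
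$$G_t(h;\theta)\ge G_t(v;\theta)-\langle y,v\rangle+|\langle y,h\rangle| .$$
Khintchine's inequality [23] states that $\mathbb E|\langle x,\zeta\rangle|\ge\|x\|/\sqrt2$ for all $x\in\mathbb R^d$. It gives
$$\mathbb E|\langle y,h\rangle|\ge\varrho\|y\|_{W^{-1}}\ge\langle y,v\rangle .$$
Thus $\mathbb E\,G_t(h;\theta)\ge G_t(v;\theta)$.

Maximize over $v$, sum over the epoch, and pick a realization of $h$ that attains at least the expectation. The rounds before $s$ add only nonnegative stakes. ∎
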